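# On nonlinear drifts with a noise-independent decorrelation rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the sampling interval grows, finite-time Kramers-Moyal coefficients approach their independence limit. For a linear drift, the rate of approach does not depend on the noise intensity. We ask whether this property singles out linearity, for one-dimensional processes with additive noise and a regular single well that confines at least linearly. It does not. We give analytic counterexamples, and show that any drift close enough to linear on one side of the fixed point has exactly one continuation with a constant rate. In the same class, the rate as a function of the noise determines the drift once one side is known, and it determines a symmetric well outright. Among analytic drifts, only the linear one has its two slowest rates independent of the noise.

## I. Introduction

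Reading the coefficients of a Langevin equation off a measured time series has become a standard way of modelling complex systems [1,2]. Data taken at intervals $\tau$ supply the finite-time Kramers-Moyal (KM) coefficients

$$\tilde D_k(x_0,\tau)=\frac{1}{k!\,\tau}\langle [x(\tau)-x_0]^k\rangle , \tag{1}$$

where the average is conditioned on $x(0)=x_0$. They can be computed from the adjoint Fokker-Planck operator [3] and then fitted to observations [4]. For long intervals the conditional average approaches the stationary one, $\langle\cdots\rangle_{st}$. Making this replacement in Eq. (1) defines the independence limit $\tilde D_k^{indep}$.

Anteneodo and Duarte Queirós [5] pointed out a contrast in the way this limit is reached. With a linear drift, $\tilde D_1$ is insensitive to the noise. With a cubic drift, raising the noise pushes the coefficients towards independence, so that strong noise can be mistaken for slow sampling. This suggests a test of linearity: vary the noise and see whether the speed of decorrelation changes. Can a nonlinear drift pass it?

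We consider the processes

$$dx=-F(x)\,dt+\sqrt{2C}\,dW_t , \tag{2}$$

so that $D_1=-F$ and $D_2=C$. Two singular drifts pass the test for simple reasons. If $F$ is linear on each side of a kink at the origin, $C$ can be scaled away. If $F=ax-b/x$ on a half-line (the Rayleigh process), then $x^2$ has a linear drift. The question is whether a regular drift on the whole line can do the same.

In this paper we show that, among the single-well drifts specified in Sec. II, an infinite-dimensional family does. Near the linear drift, one side of $F$ may be chosen freely, and the other side is then forced. Linearity is recovered if the well is symmetric, or if $F$ is analytic and the second rate is also constant. The uniqueness holds for any dependence of the rate on $C$, and it applies to the single-well cubic drift of Ref. [5].

To our knowledge the question has not been raised before. Its mechanical counterpart is isochrony: a well whose period is independent of the energy has one free branch, although its quantum levels are in general not equally spaced [6]. Semiclassical inverse results recover the Taylor series of a generic potential from all the low-lying eigenvalues, and the potential itself from the full semiclassical spectrum [7]. Here a single eigenvalue is used, but it is known exactly. Drifts with a prescribed slowest mode are easily built when the noise is fixed [8], whereas one drift must now serve for every $C$. Our use of Laplace representations follows Simon's approach to inverse spectral theory [9], with $1/C$ in the role of the spectral parameter. The resulting one-side uniqueness resembles the theorem of Hochstadt and Lieberman [10].

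## II. Computing the decorrelation rate

We take $F\in C^1(\mathbb R)$ with $F(0)=0$, and choose the time unit so that $F'(0)=1$. We call $F$ *admissible* if

$$F(x)/x\ge c>0,\qquad F'=1+uF,\qquad \int_{-\infty}^{\infty}|u'|\,dx<\infty , \tag{3}$$

for some constant $c$ and some absolutely continuous function $u$. The linear drift has $u=0$. Every polynomial obeying the first condition is admissible, for instance $F=x+bx^3$ with $b\ge0$.

Let $V=\int_0^xF$ and $\beta=1/C$. The operator $L^\dagger=C\partial_{xx}-F\partial_x$ is essentially self-adjoint in $L^2(e^{-\beta V}dx)$. For $f$ supported in $|x|\ge r$, an integration by parts and the Cauchy-Schwarz inequality give

$$\int f'^2e^{-\beta V}dx\ge(\beta cr/2)^2\int f^2e^{-\beta V}dx .$$

Hence $-L^\dagger$ has a discrete spectrum $0<\lambda_1<\lambda_2<\cdots$, and its eigenfunction $\phi_n$ has $n$ zeros. The same bound confines the low modes to $|x|\lesssim\sqrt C$, so the harmonic approximation [11] gives $\lambda_n\to nF'(0)=n$ as $C\to0$. A rate $\lambda_n$ that does not depend on $C$ therefore equals $n$.

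With normalized eigenfunctions,

$$\tilde D_1-\tilde D_1^{indep}=\frac1\tau\sum_{n\ge1}e^{-\lambda_n\tau}\,\langle x\phi_n\rangle_{st}\,\phi_n(x_0). \tag{4}$$

The coefficient $\langle x\phi_1\rangle_{st}$ never vanishes, because $\phi_1$ has zero mean and one change of sign. We call $\lambda_1(C)$ the *decorrelation rate*.

To identify it, suppose that a real bounded function $\mu$ solves on the whole line

$$\mu'=\beta F(\mu+u)-\mu^2-\beta(\lambda-1), \tag{5}$$

for some real $\lambda\ne0$. Put $\psi=\exp\int_0^x\mu$ and $\phi=(F\psi-C\psi')/\lambda$. Then $\phi'=\psi$ and $L^\dagger\phi=-\lambda\phi$. This solution is strictly increasing and grows at most exponentially, so it is a multiple of $\phi_1$. Thus $\lambda=\lambda_1$ and $\mu=\phi_1''/\phi_1'$.

On $x\ge0$ we use $s=V(x)$ as the variable, denote $d/ds$ by a dot, and set $w=1/F$ and $v=-\dot u$. Then $\dot x=w$ and $\dot F=1/F+u$. Since $1/F$ is a decreasing function of $F$, two drifts $F$ and $\bar F$ satisfy

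$$|F(s)-\bar F(s)|\le\int_0^s|u-\bar u|\,ds' . \tag{6}$$

In particular $u(s)$ determines the drift. The linear one is $F=\sqrt{2s}$.

Writing $\lambda=1+\Theta/\sqrt\beta$, Eq. (5) holds for $x\ge 0$ whenever

$$\mu=-u+J(v+w\mu^2)+\Theta G, \tag{7}$$

where

$$(Jg)(s)=\int_s^\infty e^{-\beta(s'-s)}g(s')\,ds',\qquad G=\sqrt\beta\,Jw .$$

The left side is described by the same equation for the reflected quantities $F^*(x)=-F(-x)$, $u^*(x)=-u(-x)$ and $\mu^*(x)=-\mu(-x)$. The two halves join into a solution of Eq. (5) if

$$\mu(0)+\mu^*(0)=0 . \tag{8}$$

In order to treat different noise intensities at once, we solve Eq. (7) among Laplace transforms. Let $\mathcal A_\gamma$ be the real Banach algebra of functions of $\beta\ge\gamma$ of the form

$$f(\beta)=f_\infty+\int_0^\infty A(t)e^{-\beta t}dt,\qquad \|f\|=|f_\infty|+\int_0^\infty|A(t)|e^{-\gamma t}dt .$$

Note that $|f(\beta)|\le\|f\|$. For a measurable family $g(s)\in\mathcal A_\gamma$, Fubini's theorem gives

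$$\|(Jg)(s)\|\le\int_s^\infty e^{-\gamma(s'-s)}\|g(s')\|\,ds' , \tag{9}$$

and shows that $Jg$ has no constant term when this bound is finite.

## III. Constant rate

### 1. An explicit family

Let us look first for a slow mode that depends linearly on $C$. This leads to

$$(pp')'+(x-\sigma)p'=0,\qquad p(0)=1,\quad p'(0)=\sigma . \tag{10}$$

In the variable $x-\sigma=y/\sqrt{2t}$, this is the equation for self-similar solutions of the Boussinesq equation $h_t=(hh_y)_y$ of groundwater flow [12].

**(A)** *For $0<\sigma<\sqrt{2/\pi}$, the function $F=x-\sigma+p'(x)$ is admissible, real analytic and nonlinear, and $\lambda_1(C)=1$ for every $C>0$.*

Indeed, Eq. (10) reads $pp''=-Fp'$, whence $(pF)'=p$. As long as $p>0$,

$$F=\frac1p\int_0^xp\,dy,\qquad p'=\sigma\exp\Big(-\int_0^x\frac Fp\,dy\Big). \tag{11}$$

So $F$ has the sign of $x$, $0<p'\le\sigma$, and $x-\sigma\le F\le x$.

For $x<0$ we have $p\le1$. Therefore $p'\le\sigma e^{-x^2/2}$ and $p\ge1-\sigma\sqrt{\pi/2}>0$. For $x>0$ we have $1\le p\le1+\sigma x$, so that $p'$ decays exponentially. The solution is thus global and analytic, and it lies between two positive constants. Conditions (3) follow from Eq. (11), with $u=-p'/p$. Moreover $F''(0)=-\sigma\ne0$.

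Now take

$$\phi=pF+C(x-\sigma). \tag{12}$$

Then $\phi'=p+C>0$ and

$$-L^\dagger\phi=F(p+C)-Cp'=\phi .$$

Since $\phi$ is increasing and grows linearly, it is the first eigenfunction, whatever the value of $C$. This proves (A).

### 2. Arbitrary shape on one side

The preceding family is far from exhausting the possibilities.

**(B)** *Let $F$ be given for $x\ge0$, with $F(0)=0$ and $F'=1+uF$, where $u$ is absolutely continuous, $u(\infty)=0$ and*

$$\int_0^\infty e^{V(x)}|u'(x)|\,dx\le\frac1{200}. \tag{13}$$

*Then $F$ has exactly one admissible extension to the whole line for which $\lambda_1(C)=1$ for every $C>0$.*

Condition (13) allows, for example, any smooth bump of compact support in $x>0$ and small enough amplitude to be added to the linear drift. Uniqueness follows from (D) in Sec. IV. Here we construct the extension.

Take $\Theta=0$, $\gamma=-1$ and $r=1/100$, and write

$$\|v\|=\int_0^\infty e^s|v|\,ds,\qquad [g]=\sup_{s\ge0}e^s\|g(s)\| .$$

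Condition (13) says that $\|v\|\le r/2$.

Conversely, any $v$ with $\|v\|\le r$ defines a drift on the half-line. One sets $u(s)=\int_s^\infty v$ and solves $V'=F$, $F'=1+u(V)F$ from $V=F=0$. By Eq. (6), two such drifts obey $|F-\bar F|\le\min(s,1)\|v-\bar v\|$. Comparing first with the linear drift, we obtain

$$\sqrt s\le F\le2\sqrt s,\qquad |w-\bar w|\le\|v-\bar v\| . \tag{14}$$

It follows that $x\le2\sqrt s\le2F$ and $\int_0^\infty e^{-s}w\,ds<2$. Equation (9) then gives

$$[-u+Jv]\le2\|v\|,\qquad [J(wfg)]\le2[f][g].$$

The right side of Eq. (7) therefore maps the ball $[\mu]\le3r$ into itself, with Lipschitz constant $12r$. Let $\mu$ be its fixed point, and let $R(v)$ be the function whose Laplace transform is $J(w\mu^2)(0)$. Then

$$\mu(0)=-u(0)+\int_0^\infty e^{-\beta t}\,\{v+R(v)\}(t)\,dt . \tag{15}$$

We need two properties of $R$. First, by Eq. (14),

$$[J(w\mu^2-\bar w\bar\mu^2)]\le12r[\mu-\bar\mu]+9r^2\|v-\bar v\| .$$

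Inserting this in Eq. (7) gives $[\mu-\bar\mu]\le\frac52\|v-\bar v\|$, and hence

$$\|R(v)-R(\bar v)\|\le\tfrac13\|v-\bar v\|,\qquad R(0)=0 . \tag{16}$$

Second, at $\beta=0$ Eq. (7) reduces to $\mu(s)=\int_s^\infty w\mu^2ds'$. The number $y=\sup_s e^s|\mu(s)|$ then obeys $y\le2y^2\le6ry$, so it vanishes. Consequently,

$$\int_0^\infty R(v)\,dt=0 . \tag{17}$$

We now choose the left side of the drift by solving

$$v^*=-v-R(v)-R(v^*). \tag{18}$$

By Eq. (16) and $\|v\|\le r/2$, the right side is a contraction of the ball $\|v^*\|\le r$, so a solution exists. Integrating Eq. (18) and using Eq. (17), we find $u^*(0)=-u(0)$. Thus $u$ is continuous at the origin and the joined drift is admissible.

Equations (15) and (18) now give the matching condition (8) for all $\beta>0$. We have obtained a bounded solution of Eq. (5) with $\lambda=1$ for every noise intensity, as required.

### 3. The second rate

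The freedom just found disappears, at least for analytic drifts, when the next rate is also constrained.

**(C)** *If $F$ is admissible and real analytic, and both $\lambda_1$ and $\lambda_2$ are constant for all small $C$, then $F(x)=x$.*

We work with formal power series in $x$ and $C$, giving weight $1$ to $x$ and weight $2$ to $C$, as in Ref. [7]. The operator $L^\dagger$ is $C\partial_{xx}-x\partial_x$ plus terms that raise the weight. Its leading part multiplies $C^jH_k$ by $-k$, where $H_k$ is the monic Hermite polynomial for variance $C$. These products form a basis of homogeneous polynomials. The eigenvalue equation can therefore be solved weight by weight, giving formal series $\phi_n=H_n+\cdots$ and $\lambda_n=n+\sum_{j\ge1}l_jC^j$.

Truncating $\phi_n$ and cutting it off away from the origin gives approximate eigenfunctions, with errors of arbitrarily high order in $C$. By self-adjointness, the formal eigenvalue is the asymptotic expansion of the true one. Under our hypothesis the first two formal eigenvalues are exactly $1$ and $2$.

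The series $\mu=\phi_1''/\phi_1'$ then satisfies Eq. (5) with $\lambda=1$, that is,

$$C(\mu'+\mu^2)=F\mu+F'-1 . \tag{19}$$

Since $F$ does not contain $C$, the derivative $\mu_C=\partial_C\mu$ obeys

$$(C\partial_x-F+2C\mu)\,\mu_C=-(\mu'+\mu^2). \tag{20}$$

For the second mode we use Crum's reduction [13]. The series $g=\phi_2'/\phi_1'=2x+\cdots$ solves $Cg''-(F-2C\mu)g'+g=0$. Hence $g''/g'$ satisfies Eq. (19) with $F-2C\mu$ in place of $F$. Writing $g''/g'=\mu+\nu$ and subtracting Eq. (19), we get

$$(C\partial_x-F)\nu+C(4\mu+\nu)\nu=-2C(\mu'+\mu^2).$$

We put $\nu=2C\mu_C+\delta$ and use Eq. (20). The result is

$$(C\partial_x-F)\delta+C(4\mu+4C\mu_C+\delta)\delta=-4C^2\,\mu_C\,\partial_C(C\mu). \tag{21}$$

Suppose that $\mu_C\ne0$, and let

$$P=\sum_jP_jC^jx^{n-2j},\qquad Q=\sum_jQ_jC^jx^{m-2j}$$

be the nonzero parts of lowest weight of $\mu$ and $\mu_C$. The lowest part of the left side of Eq. (21) is $C\partial_x-x$ applied to a polynomial, and such an expression has zero Gaussian average. Therefore

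$$\int_{-\infty}^\infty Q\,\partial_C(CP)\,e^{-x^2/2C}dx=0 . \tag{22}$$

On the other hand, Eq. (19) shows that $(C\partial_x-x)P$ does not contain $C$. Differentiating Eq. (20) in $C$ and keeping weight $m-1$ gives $(C\partial_x-x)\partial_CQ+2Q'=0$. In terms of coefficients,

$$P_{j+1}=(n-2j)P_j\quad(2j<n),$$

$$(j+1)Q_{j+1}=(j+2)(m-2j)Q_j\quad(2j<m),$$

where the coefficients of negative powers of $x$ are zero.

If $n$ were odd, the last relation for $P$ would force $P_{(n-1)/2}=0$, and then $P=0$. So $n$ is even and all the $P_j$ have one sign. The same holds for $m$ and the $Q_j$. The integrand of Eq. (22) is then nonzero and of one sign, which is a contradiction.

Thus $\mu_C=0$. Equation (20) gives $\mu=b/(1+bx)$ for a real constant $b$, and Eq. (19) integrates to

$$(1+bx)F=x+\tfrac12bx^2 . \tag{23}$$

By analyticity this holds on the whole line. For $b\ne0$ it describes a shifted Rayleigh drift and cannot hold at $x=-1/b$. Hence $b=0$, which proves (C).

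## IV. General rate

We now allow $\lambda_1$ to depend on the noise and ask how much of the drift it encodes. Neither smallness nor analyticity is needed.

**(D)** *Let two admissible drifts have the same $\lambda_1(C)$ for all small $C$. If they agree on one side of the origin, or if both are odd, then they are identical.*

In particular, the only odd admissible drift with a constant decorrelation rate is the linear one.

### 1. Laplace representation

We begin with a bound on $h=w-\bar w$ for two admissible drifts. With $U=u-\bar u$,

$$\sup_{(0,S]}|h|+\int_0^S|\dot h|\,ds\le K\Big(\sup_{[0,S]}|U|+\int_0^S|\dot U|\,ds\Big), \tag{24}$$

where $K$ depends only on the two drifts and on an upper bound for $S$.

The supremum is controlled by Eq. (6), since $w\bar w=O(1/s)$. Comparison with the linear drift then shows that $w=(2s)^{-1/2}+O(1)$, and likewise for $\bar w$. From $\dot w=-w^3-uw^2$ we obtain

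$$\dot h=-\frac{3h+U}{2s}+E,\qquad |E|\le Ks^{-1/2}\sup|U| .$$

The bounded function $z=3h+U$ therefore satisfies $d(s^{3/2}z)/ds=s^{3/2}(\dot U+3E)$. Integrating and exchanging the order of integration gives

$$\int_0^S\frac{|z|}{s}\,ds\le\frac23\int_0^S|\dot U+3E|\,ds ,$$

and Eq. (24) follows.

An integration by parts also yields

$$G-\bar G=\beta^{-1/2}(h+J\dot h). \tag{25}$$

Here $\beta^{-1/2}$ is the transform of $(\pi t)^{-1/2}$, so it has norm $\gamma^{-1/2}$ in $\mathcal A_\gamma$ for $\gamma>0$.

For the moment let the barred drift be linear. Then $\bar G(0)=\sqrt{\pi/2}$ and, for $s>0$,

$$\bar G(s)=\sqrt{\frac\pi2}\,e^{\beta s}\operatorname{erfc}\sqrt{\beta s}=\sqrt{\frac\pi2}\int_0^\infty\frac{\sqrt s\;e^{-\beta t}}{\pi\sqrt t\,(t+s)}\,dt .$$

The density in the last integral is positive and has unit mass, so $\|\bar G(s)\|\le\sqrt{\pi/2}$. We use Eq. (24) for $s\le1$, and the boundedness of $h$ and $\dot h$ for $s\ge1$. As $\gamma\to\infty$, uniformly in $s$,

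$$\|G(s)\|=O(1),\qquad \|G(0)-\sqrt{\pi/2}\|=O(\gamma^{-1/2}),\qquad \|(Jw)(s)\|=O(\gamma^{-1/2}). \tag{26}$$

For large $\gamma$, the element $G(0)+G^*(0)$ is thus invertible. Since $u(0)+u^*(0)=0$, condition (8) becomes

$$\Theta=-\frac{J(v+w\mu^2+v^*+w^*\mu^{*2})(0)}{G(0)+G^*(0)} . \tag{27}$$

Substitute this in Eq. (7) and in its reflected version, and use the norm $\sup_s\|\cdot\|$. The pair $(\mu,\mu^*)$ must equal a fixed term of norm $O(1)$, plus a quadratic map of norm $O(\gamma^{-1/2})$ applied to that pair. For large $\gamma$ the contraction principle provides a bounded solution. By Sec. II, for all large $\beta$,

$$\lambda_1=1+\Theta/\sqrt\beta,\qquad \mu=\phi_1''/\phi_1' .$$

### 2. Recovering the drift

Consider now the two drifts in (D), and fix a $\gamma$ that is large enough for both. By uniqueness of Laplace transforms they share the same $\Theta$.

They also share $\mu(0)$. If both drifts are odd, then $\phi_1$ is odd and $\mu(0)=0$. If they agree on one side, then on that side $\mu$ and $\bar\mu$ are uniformly bounded solutions of the same Eq. (7). They coincide for large $\beta$ because $Jw=O(\beta^{-1/2})$.

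It remains to show that $\Theta$ and $\mu(0)$ determine $u(s)$ for $x\ge0$; the other side follows by reflection. Letting $\beta\to\infty$ in Eq. (7) gives $u(0)=\bar u(0)$. Let $[0,s_0]$ be the largest interval on which $u=\bar u$, and suppose that $s_0<\infty$. The drifts agree there, so Eq. (5) gives $\mu(s_0)=\bar\mu(s_0)$.

Take $S=s_0+T$ with $0<T\le1$, and introduce the truncated seminorms

$$|f|_a=|f_\infty|+\int_0^a|A(t)|\,dt .$$

They are submultiplicative, they are bounded by $e^{\gamma a}\|f\|$, and they satisfy

$$|(Jg)(s)|_{S-s}\le\int_s^S|g(s')|_{S-s'}\,ds' .$$

Define

$$\epsilon=\int_{s_0}^S|v-\bar v|\,ds,\qquad \Delta=\sup_{s_0\le s\le S}|\mu(s)-\bar\mu(s)|_{S-s} .$$

Subtracting the two versions of Eq. (7), we have

$$\mu-\bar\mu=-U+J(v-\bar v)+N, \tag{28}$$

with

$$N=J(w\mu^2-\bar w\bar\mu^2)+\Theta(G-\bar G).$$

Now $|U|\le\epsilon$ on $[0,S]$, while both $\int_{s_0}^Sw\,ds$ and $|\beta^{-1/2}|_T$ are $O(\sqrt T)$. Equations (24) and (25) then give, for $s_0\le s\le S$,

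$$|N(s)|_{S-s}\le K\sqrt T\,(\Delta+\epsilon),$$

with $K$ independent of $T$. Hence $\Delta\le2\epsilon+K\sqrt T(\Delta+\epsilon)$.

At $s=s_0$ both $\mu-\bar\mu$ and $U$ vanish, and $|J(v-\bar v)(s_0)|_T=\epsilon$. Equation (28) therefore also gives $\epsilon\le K\sqrt T(\Delta+\epsilon)$. Together,

$$\Delta+\epsilon\le4K\sqrt T\,(\Delta+\epsilon).$$

For small $T$ this forces $\epsilon=0$, contrary to the maximality of $s_0$. This proves (D), and with it the uniqueness in (B).

## V. Final remarks

We have examined whether a noise-independent approach to the independence limit reveals a linear drift, for additive noise and admissible single wells. It does for symmetric wells. Without symmetry, any nonlinearity on one side that obeys Eq. (13) can be compensated exactly on the other side, at all noise intensities at once.

This is compatible with the observation in Ref. [5] that noise affects the correlations of nonlinear processes. For the nonlinear drifts in (A) and (B), $x-\langle x\rangle_{st}$ is not an eigenfunction, so the normalized correlation function lies strictly below $e^{-\tau}$ for $\tau>0$. By Jensen's inequality it is at least $\exp(-C\tau/\mathrm{Var}\,x)$, which tends to $e^{-\tau}$ as $C\to0$. The correlation function thus varies with the noise even though its decay rate does not.

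For systems whose noise can be tuned, (D) shows that the curve $\lambda_1(C)$ identifies a symmetric admissible well, such as that of $F=x+bx^3$ with $b\ge0$. This is a statement about exact data, and we have not estimated its sensitivity to measurement errors. We also leave open which large half-drifts admit a constant-rate continuation, whether analyticity can be dropped from (C), and what happens for bistable wells.
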